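# Ordering α-Divergences in Variational Inference: An Exact Threshold and Sharp Variance Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-divergences are a standard way to tune the uncertainty reported by variational inference. The usual guidance is that a larger α covers more of the target and gives wider error bars. For factorized approximations of a Gaussian this is a theorem when $0\le\alpha\le1$, but the comparison of two orders above one, or of two negative orders, has remained open. Here we settle it. In dimension $d\ge5$, the fitted variances increase with α for every target exactly on the interval $[-4/(d-3),\,1+4/(d-3)]$. For fixed $1<\alpha<\beta$, raising the order from α to β can divide a variance by $(c+o(1))d$, and we find the optimal constant $c$ in closed form. Moreover, on a compact interval of orders above one, a fitted variance can approximate any continuous curve lying above the true variance. The entropy of the approximation, in contrast, increases along the whole real line.

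## 1 INTRODUCTION

Much of Bayesian machine learning replaces an intractable posterior $p$ by a simpler distribution $q$, and then reads uncertainty off $q$. Consider a regression with thousands of correlated coefficients. The analyst typically fits a factorized Gaussian and reports one error bar per coefficient (Blei et al., 2017). A factorized $q$ cannot reproduce a correlated $p$, so these error bars depend on the divergence that was minimized.

The default choice, $\mathrm{KL}(q\|p)$, gives variances that are too small (Margossian and Saul, 2023). A popular remedy is the family of α-divergences, which contains $\mathrm{KL}(q\|p)$ at $\alpha=0$ and $\mathrm{KL}(p\|q)$ at $\alpha=1$. The order α is described as a dial that moves the fit from mode seeking to mass covering (Minka, 2005; Hernández-Lobato et al., 2016; Li and Turner, 2016). Orders above one have particular uses. They give upper bounds on the evidence (Dieng et al., 2017) and bounds on the error of posterior moments (Huggins et al., 2020). The order $\alpha=2$, the $\chi^2$-divergence, minimizes the variance of importance weights.

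Margossian, Pillaud-Vivien and Saul (2025) put this description on a rigorous footing. For Gaussian targets in any dimension, they proved that every fitted variance increases as α moves from 0 to 1. Their ordering does not compare two orders that both exceed one, or that are both negative, and to our knowledge these cases have remained open. The bivariate problem has a closed-form solution (Li and Turner, 2016) and shows no obstruction. Other work concerns Fisher-type divergences (Chen et al., 2025) and the difficulty of optimizing α-divergences by stochastic gradients (Geffner and Domke, 2021). We study the exact optimum.

**Our Contributions.** We show that the ordering extends beyond the unit interval by exactly $4/(d-3)$ on each side, for every $d\ge5$. We identify all pairs of orders that are comparable in every dimension. For every other pair we show that the worst reversal grows linearly in $d$, and we compute its leading constant. We then prove that above order one the path of a single variance is essentially arbitrary. Finally, we prove that the entropies remain ordered for all real α. For $\alpha>1$, our counterexamples also apply to mean-field inference over all product densities.

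## 2 BACKGROUND ON α-DIVERGENCES

The target is $p=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, with $\Sigma\succ0$ and precision $Q=\Sigma^{-1}$. For $\alpha\notin\{0,1\}$ let
$$D_\alpha(p\|q)=\frac{1}{\alpha(\alpha-1)}\Big(\int p^\alpha q^{1-\alpha}-1\Big),$$
and let $D_0=\mathrm{KL}(q\|p)$ and $D_1=\mathrm{KL}(p\|q)$. For $\alpha>0$, the Rényi divergence of order α has the same minimizers.

**Definition 2.1 (Fitted variances).** We write $\Psi(\alpha)=\mathrm{diag}(\psi_1(\alpha),\dots,\psi_d(\alpha))$ for the covariance of the factorized Gaussian that minimizes $D_\alpha(p\|q)$.

The two classical cases are $\psi_i(0)=1/Q_{ii}$ and $\psi_i(1)=\Sigma_{ii}$. We call coordinate $i$ *isolated* in a matrix if row $i$ has no nonzero off-diagonal entry. By default the matrix is Σ. Throughout we put
$$\kappa=\alpha-1,\qquad t=\frac{\alpha-1}{\alpha}.$$

The fit is characterized by matching the variances of the tilted density proportional to $p^\alpha q^{1-\alpha}$ (Minka, 2005; Margossian et al., 2025).

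**Lemma 2.2.** *The minimizer exists, is unique and has mean μ. Indicating the target covariance by a superscript, we have the duality*
$$\Psi^{\Sigma}(\alpha)=\Psi^{Q}(1-\alpha)^{-1}.\tag{1}$$
*For $\alpha>0$, $\Psi(\alpha)$ is the unique positive diagonal matrix such that*
$$\Phi:=(\alpha Q-\kappa\Psi^{-1})^{-1}\succ0,\qquad \Phi_{ii}=\psi_i\ \text{ for all } i.\tag{2}$$
*For $\alpha>1$, the fitted Gaussian minimizes $D_\alpha$ among all product densities.*

By (2), $C=\Psi^{-1/2}\Phi\Psi^{-1/2}$ is a correlation matrix, which we call the *tilted correlation*. It has the same isolated coordinates as Σ, because $\Phi^{-1}$ and $\alpha Q$ agree off the diagonal. For $\alpha>1$, every correlation matrix $C\succ0$ arises in this way, since the target
$$Q=(C^{-1}+\kappa I)/\alpha\tag{3}$$
satisfies (2) with $\Psi=I$ and $\Phi=C$.

**Lemma 2.3.** *An isolated coordinate has $\psi_i(\alpha)=\Sigma_{ii}$ for all α. For any other coordinate and any $\alpha_1<0<\alpha_2<1<\alpha_3$,*
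$$\psi_i(\alpha_1)<\psi_i(0)<\psi_i(\alpha_2)<\psi_i(1)<\psi_i(\alpha_3).$$
*Moreover, $\psi_i(\alpha)\le\Sigma_{ii}(1+\kappa d)/\alpha$ for $\alpha>1$.*

We claim no novelty for these two lemmas, and prove them in Appendix A for completeness.

**The Ordering Problem.** Following Margossian et al. (2025), we ask for which $\alpha<\beta$ the inequality $\psi_i(\alpha)\le\psi_i(\beta)$ holds for all targets and coordinates. We measure its failure by the *reversal factor*
$$R_d(\alpha,\beta)=\sup_{\Sigma\succ0}\ \max_{1\le i\le d}\frac{\psi_i(\alpha)}{\psi_i(\beta)}.$$
The pair is ordered in dimension $d$ exactly when $R_d(\alpha,\beta)=1$. By (1), every statement about orders above one has a counterpart for negative orders.

## 3 ORDERING AND REVERSAL OF THE FITTED VARIANCES

**Why the Unit Interval Is Special.** Let $M$ be the matrix with entries $C_{ij}^2$, and let $E=M-I$. The matrix $E$ has nonnegative entries, and $M\succeq0$ by the Schur product theorem. Differentiating (2) gives the following formula, proved in Appendix B.1.

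**Lemma 3.1.** *The map $\alpha\mapsto\Psi(\alpha)$ is smooth on $(0,\infty)$. The vector $\ell$ with entries $\ell_i=\frac{d}{d\alpha}\log\psi_i$ satisfies*
$$(I+\kappa M)\,\ell=E\mathbf 1/\alpha.\tag{4}$$
*For $0<\alpha<1$ we have $(1-\alpha)M\prec I$. For $\alpha>1$,*
$$\ell=\frac{\mathbf 1-x}{\alpha\kappa},\qquad x:=(I+tE)^{-1}\mathbf 1.\tag{5}$$

For $0<\alpha<1$, the Neumann series of $(I+\kappa M)^{-1}$ has entrywise nonnegative terms. Hence $\ell\ge E\mathbf 1/\alpha$, which recovers the theorem of Margossian et al. (2025). For $\alpha>1$ the terms alternate in sign, and this reasoning breaks down.

### 3.1 The Exact Range of Ordered Divergences

By (5), variance $i$ has negative derivative exactly when $x_i>1$. Since $x_i=1-t(Ex)_i$, this requires some other entry of $x$ to be negative. The next lemma bounds the dimension needed for both things to happen.

**Lemma 3.2.** *Let $C\succ0$ be a $d\times d$ correlation matrix in which $i$ is not isolated, and let $0<t<1$. Then $x_i<1$ in each of the following cases:*

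*(a) $t<4/(d+2)$;*

*(b) $d\ge5$ and $t<4/(d+1)$.*

The proof, in Appendix B.2, turns the linear system for $x$ into a quadratic constraint on the eigenvalues of an auxiliary matrix. The bound in (b) is optimal.

**Theorem 3.3.** *Let $d\ge5$ and $\mathcal I_d=\big[-\frac4{d-3},\,1+\frac4{d-3}\big]$.*

*(i) For every target, the fitted variance of each non-isolated coordinate is strictly increasing on $\mathcal I_d$.*

*(ii) For every $\alpha\notin\mathcal I_d$, some target has a fitted variance with negative derivative at α.*

*More strongly, let $\alpha>1$ and $k=\lfloor4/(\alpha-1)\rfloor+3$. In every dimension $d>k$, some target has at least $d-k$ fitted variances with negative derivative at α.*

We prove this in Appendix B.3. At the $\chi^2$-divergence, for instance, a small increase in α can narrow all but seven of the error bars.

### 3.2 The Largest Possible Reversal

Theorem 3.3 is local in α, so it leaves room for an approximate ordering, or for an ordering of well-separated orders. The next result excludes both.

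**Theorem 3.4.** *Fix real numbers $\alpha<\beta$.*

*(i) If $\alpha\le1$ and $\beta\ge0$, then $R_d(\alpha,\beta)=1$ for all $d$.*

*(ii) If $\alpha>1$, then $R_d(\alpha,\beta)\le c(\alpha,\beta)\,d+3$ for all $d$, and $R_d(\alpha,\beta)/d\to c(\alpha,\beta)$, where*
$$c(\alpha,\beta)=\frac{\alpha-1}{\alpha}\left(\frac{\sqrt{\beta-1}-\sqrt{\alpha-1}}{\sqrt{\beta-1}-\sqrt{\alpha-1}+\sqrt{\alpha(\beta-1)}}\right)^{2}>0.$$

*(iii) If $\beta<0$, then $R_d(\alpha,\beta)=R_d(1-\beta,1-\alpha)$.*

Thus two orders are comparable in every dimension if and only if the closed interval between them meets $[0,1]$. The proof is in Appendices B.4 and B.5.

The extremal targets have two latent factors. For $\alpha>1$, the divergence is finite only when $\Psi/t\succ\Sigma$. At order α, this constraint is nearly tight along one factor, and the fit greatly inflates a coordinate that measures that factor. At order β, the other factor becomes nearly tight and raises the variances of coordinates that load on both. This relaxes the first constraint, and the inflated variance falls back to a constant.

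### 3.3 Variance Paths and Entropy

Above order one, Lemma 2.3 forces $\psi_i\ge\Sigma_{ii}$. If the dimension is unrestricted, then up to uniform approximation this is the only constraint on the path of a variance.

**Theorem 3.5.** *Let $\mathcal J\subset(1,\infty)$ be a compact interval, let $\varphi:\mathcal J\to[1,\infty)$ be continuous, and let $\varepsilon>0$. There is a Gaussian target with a coordinate $i$ such that $\Sigma_{ii}=1$ and*
$$|\psi_i(\alpha)-\varphi(\alpha)|<\varepsilon\qquad\text{for all }\alpha\in\mathcal J.$$

We prove this in Appendix B.6. The problem separates over independent blocks, so any finite number of variances can be given prescribed paths at once.

An aggregate form of the ordering does survive. Up to an additive constant, the entropy of the fit is $\frac12\log\det\Psi$.

**Proposition 3.6.** *If Σ is not diagonal, then $\log\det\Psi(\alpha)$ is strictly increasing on $\mathbb R$.*

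The proof is in Appendix B.7.

## 4 EXAMPLES

### 4.1 Low Dimensions

For $d=2$, Lemma 3.2(a) applies to every $t\in(0,1)$, so no bivariate Gaussian shows a reversal.

Three dimensions suffice. Take $C_{12}=C_{13}=\sqrt{2/3}$ and $C_{23}=1/3$. Then
$$x_2=\frac{1-2t/3}{1+t/9-8t^2/9},$$
which exceeds one exactly when $t>7/8$, that is, when $\alpha>8$. This $C$ is positive semidefinite and singular. The strict inequality persists for $(1-\eta)C+\eta I$ with small $\eta>0$, and (3) then gives a target.

Together with Lemma 3.2(a) and the last part of Theorem 3.3, this places the onset of reversals above order one in $[5,8]$ for $d=3$ and in $[3,5]$ for $d=4$.

### 4.2 The χ²-Divergence

By Theorem 3.3, the variances increase throughout $1\le\alpha\le2$ for every target if and only if $d\le7$. By Theorem 3.4, replacing the $\chi^2$-divergence by order 5 can divide a variance by
$$\frac{(1+o(1))\,d}{2(1+2\sqrt2)^2}\approx0.034\,d,$$
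and no target does worse.

## 5 DISCUSSION

We have determined which α-divergences are ordered by the variances they fit to a Gaussian. The ordering reaches only $4/(d-3)$ beyond the unit interval, and for pairs that are not ordered it fails by a factor linear in the dimension. Raising α above one increases the entropy, but it need not make a given error bar more conservative. Since the counterexamples are Gaussian, assuming smoothness or log-concavity cannot restore the ordering.

Our positive results are limited to Gaussian targets, and our negative results are worst-case statements. The exact thresholds in dimensions three and four remain undetermined.

## References

D. M. Blei, A. Kucukelbir and J. D. McAuliffe (2017). Variational inference: a review for statisticians. *Journal of the American Statistical Association*.

A. Chen, D. J. Nott and L. S. L. Tan (2025). Weighted Fisher divergence for high-dimensional Gaussian variational inference. arXiv:2503.04246.

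A. B. Dieng, D. Tran, R. Ranganath, J. Paisley and D. M. Blei (2017). Variational inference via χ upper bound minimization. *NeurIPS*.

T. Geffner and J. Domke (2021). On the difficulty of unbiased alpha divergence minimization. *ICML*.

J. M. Hernández-Lobato, Y. Li, M. Rowland, D. Hernández-Lobato, T. Bui and R. E. Turner (2016). Black-box α-divergence minimization. *ICML*.

J. H. Huggins, M. Kasprzak, T. Campbell and T. Broderick (2020). Validated variational inference via practical posterior error bounds. *AISTATS*.

Y. Li and R. E. Turner (2016). Rényi divergence variational inference. *NeurIPS*.

C. C. Margossian, L. Pillaud-Vivien and L. K. Saul (2025). Variational inference for uncertainty quantification: an analysis of trade-offs. *Journal of Machine Learning Research*. arXiv:2403.13748.

C. C. Margossian and L. K. Saul (2023). The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference. *UAI*.

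T. Minka (2005). Divergence measures and message passing. Technical report, Microsoft Research.

J. Roquero Gimenez and J. Zou (2019). Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. *AISTATS*.

# APPENDIX

## A THE FIXED-POINT EQUATION

### A.1 Proof of Lemma 2.2

The cases $\alpha\in\{0,1\}$ are standard. Otherwise, let $q$ have mean $\mu+\delta$ and precision $\Lambda=\Psi^{-1}$. The integral $\int p^\alpha q^{1-\alpha}$ is finite exactly when $\alpha Q-\kappa\Lambda\succ0$, equivalently $\alpha\Psi-\kappa\Sigma\succ0$. It then equals
$$\frac{(\det Q)^{\alpha/2}(\det\Lambda)^{(1-\alpha)/2}}{\det(\alpha Q-\kappa\Lambda)^{1/2}}\ \exp\Big(\frac{\alpha\kappa}2\,\delta^\top(\alpha\Psi-\kappa\Sigma)^{-1}\delta\Big).$$
Hence $\delta=0$ is optimal. Since $\alpha Q-\kappa\Lambda=Q(\alpha\Psi-\kappa\Sigma)\Lambda$, the divergence at $\delta=0$ is invariant under $(\Sigma,\Psi,\alpha)\mapsto(Q,\Lambda,1-\alpha)$. This gives (1) and reduces existence and uniqueness to $\alpha>0$. Put
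$$F(\Lambda)=\log\det(\alpha Q-\kappa\Lambda)+\kappa\sum_i\log\Lambda_{ii}.$$

For $\alpha>1$ we must maximize $F$. For integer κ, this is the convex program that Roquero Gimenez and Zou (2019) derive for the entropy of κ simultaneous Gaussian knockoffs, with $Q$ in place of their feature covariance. We use its convexity, which holds for every real $\kappa>0$. Indeed, $F$ is strictly concave on a bounded open convex domain and tends to $-\infty$ at the boundary.

For $0<\alpha<1$ we must minimize $F$. Put $s_i=\log\Lambda_{ii}$. Expansion in principal minors writes the determinant as $\sum_{S\subseteq[d]}a_S\exp(\sum_{i\in S}s_i)$, with every $a_S>0$. So $F$ is strictly convex in $s$. It is also coercive, since it is at least $\sum_i(\max(s_i,0)-(1-\alpha)s_i)$ minus a constant.

In both cases the optimum is the unique stationary point, and the stationarity condition is (2).

Finally, let $\alpha>1$, let $q$ be the fit, and let $q'=\prod_iq_i'$ be any product density. The tilted law $\mathcal N(\mu,\Phi)$ has marginals $q_i$. By Jensen's inequality,
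$$\frac{\int p^\alpha (q')^{1-\alpha}}{\int p^\alpha q^{1-\alpha}}=\mathbb E_{\mathcal N(\mu,\Phi)}\prod_i\Big(\frac{q_i}{q_i'}\Big)^{\kappa}\ge\exp\Big(\kappa\sum_i\mathrm{KL}(q_i\|q_i')\Big)\ge1.\qquad\square$$

### A.2 Proof of Lemma 2.3

For $\alpha>0$, equation (2) gives $\Psi^{-1/2}\Sigma\Psi^{-1/2}=f(C)$, where $f(\lambda)=\alpha\lambda/(1+\kappa\lambda)$. Thus $\Sigma_{ii}/\psi_i$ is the mean of $f$ under the spectral measure of $C$ at coordinate $i$. That measure has mean one, and it is a point mass exactly when $i$ is isolated.

We have $f(1)=1$. On $\{1+\kappa\lambda>0\}$, the function $f$ is strictly concave for $\alpha>1$ and strictly convex for $\alpha<1$. Jensen's inequality gives the comparisons with $\psi_i(1)$, and (1) gives those with $\psi_i(0)$. For $\alpha>1$, the upper bound follows from $f(\lambda)\ge\alpha\lambda/(1+\kappa d)$ on $[0,d]$. $\square$

### A.3 Covariance Form and Symmetry

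Let $\alpha>1$ and $V=\mathrm{diag}(v_i)=\Psi/t$. Then $\alpha\Phi=(Q-V^{-1})^{-1}=V(V-\Sigma)^{-1}V-V$. Hence (2) is equivalent to
$$V\succ\Sigma,\qquad v_i\,[(V-\Sigma)^{-1}]_{ii}=\alpha\quad\text{for all }i.\tag{6}$$
By uniqueness, $V$ is invariant under every signed permutation of the coordinates that preserves Σ. For a set $U$ of coordinates, we write $n_U=\mathbf 1_U/\sqrt{|U|}$.

## B PROOFS

### B.1 Proof of Lemma 3.1

For $0<\alpha<1$, equation (2) gives $C^{-1}\succ(1-\alpha)I$. The entrywise product of the positive definite matrices $I-(1-\alpha)C$ and $C$ is $I-(1-\alpha)M$, which is therefore positive definite. Thus $I+\kappa M\succ0$ for every $\alpha>0$.

Regard $\log\Phi_{ii}-\log\psi_i$, for $i=1,\dots,d$, as functions of $(\log\psi,\alpha)$. At a solution of (2), their Jacobian in $\log\psi$ is $-(I+\kappa M)$. Since $Q-\Psi^{-1}=(\Phi^{-1}-\Psi^{-1})/\alpha$, their derivatives in α are
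$$-\frac{[\Phi(Q-\Psi^{-1})\Phi]_{ii}}{\psi_i}=\frac{(M\mathbf 1)_i-1}{\alpha}.$$
The implicit function theorem gives smoothness and (4). Substituting $I+\kappa M=\alpha(I+tE)$ gives (5). $\square$

### B.2 Proof of Lemma 3.2

**An Eigenvalue Inequality.** Put $b=1/(2-t)$. For a symmetric matrix $K$ and a vector $y$ with $\operatorname{tr}K=\sum_jy_j$, define
$$J(K,y)=t\operatorname{tr}K^2+(1-t)\|y\|^2-\operatorname{tr}K.$$
Suppose that $K$ has largest eigenvalue $\lambda>0$ and at most $m$ positive eigenvalues, that $y$ has at most $m$ positive entries, and that $m<4/t-3$. We claim that
$$t\,J(K,y)>(t\lambda-1)(t\lambda+1-tb).\tag{7}$$

Let $\lambda_k$ be the eigenvalues of $K$. Because $tb+2(1-t)b=1$,
$$J(K,y)=t\sum_k\lambda_k(\lambda_k-b)+(1-t)\sum_jy_j(y_j-2b).$$
Nonpositive eigenvalues and entries contribute nonnegative terms. Minimizing the remaining terms, apart from that of λ, gives
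$$J(K,y)\ge t\lambda(\lambda-b)-b^2\Big(\frac{t(m-1)}4+(1-t)m\Big).$$
The subtracted quantity is strictly increasing in $m$ and equals $1/t-b$ at $m=4/t-3$. This proves (7).

**Case (a).** Write $C$ as the Gram matrix of linearly independent unit vectors $u_1,\dots,u_d\in\mathbb R^d$, and set $A=\sum_jx_ju_ju_j^\top$. The equations for $x$ read
$$(1-t)x_j+t\,u_j^\top Au_j=1.\tag{8}$$
Multiplying by $x_j$ and summing yields
$$J(A,x)=0.\tag{9}$$
The matrix $A$ has at most as many positive eigenvalues as $x$ has positive entries. If some $x_j\le0$, then (8) gives $t\lambda_{\max}(A)\ge1$.

In case (a) we have $d-1<4/t-3$. A nonpositive entry would therefore make (7), with $m=d-1$, contradict (9). So all entries of $x$ are positive, and $x_i=1-t(Ex)_i<1$.

**Case (b).** Suppose that $x_i\ge1$. With $C$ fixed, $x$ is continuous in $t\in[0,1)$, because $I+tE\succeq(1-t)I$. Also $x_i<1$ for small positive $t$. After decreasing $t$ if necessary, we may assume that $x_i=1$. We still have $t<2/3$ and $d-2<4/t-3$.

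Now $(Ex)_i=0$ and $i$ is not isolated, so $x_c\le0$ for some index $c$. If there were two nonpositive entries, (7) with $m=d-2$ would contradict (9). Hence $y=(x_j)_{j\ne i,c}$ has positive entries. Define
$$\epsilon=-x_c\ge0,\qquad\gamma=C_{ic},\qquad B=\sum_{j\ne i,c}x_ju_ju_j^\top\succeq0,\qquad z=\frac{1+\epsilon}t.$$
Equation (8) at $i$ and at $c$ gives
$$u_i^\top Bu_i=\epsilon\gamma^2,\qquad \xi:=u_c^\top Bu_c=z-\gamma^2.$$
Multiplying the other equations in (8) by $x_j$ and summing gives
$$J(B,y)=t\epsilon(\xi-\gamma^2)\le\epsilon(1+\epsilon).\tag{10}$$

We next bound $\lambda=\lambda_{\max}(B)$ from below. Let $g=1-\gamma^2\in(0,1]$. Since $t<2/3$,
$$\lambda\ge\xi\ge\tfrac12+g+\tfrac32\epsilon>\epsilon.\tag{11}$$
Cauchy–Schwarz for the positive semidefinite forms $\lambda I-B$ and $B$ gives
$$(\lambda-\epsilon\gamma^2)(\lambda-\xi)\ge(\lambda\gamma-u_i^\top Bu_c)^2\ge\gamma^2\big(\lambda-\sqrt{\xi\epsilon}\big)^2.$$
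After expansion and division by $\lambda g$, this reads
$$\lambda\ge\xi+\frac{\gamma^2}{g}\big(\sqrt\xi-\sqrt\epsilon\big)^2.$$
By $2\sqrt{\xi\epsilon}\le\xi/(1+2g)+(1+2g)\epsilon$ and (11),
$$\big(\sqrt\xi-\sqrt\epsilon\big)^2\ge\frac{2g\,\xi}{1+2g}-2g\epsilon\ge g-g\epsilon\,\frac{4g-1}{1+2g}.$$
Therefore
$$\lambda\ge z-\epsilon\,\frac{(1-g)(4g-1)}{1+2g}\ge z-0.27\,\epsilon,$$
where the last step holds because $4g^2-4.46g+1.27$ has negative discriminant.

It follows that $t\lambda-1\ge0.82\,\epsilon$. Since $tb\le1/2$, inequality (7) with $m=d-2$ gives
$$t\,J(B,y)>0.82\,\epsilon\,(1.5+0.82\,\epsilon)\ge\tfrac23\epsilon(1+\epsilon).$$
This contradicts (10). $\square$

### B.3 Proof of Theorem 3.3

The condition $0<t<4/(d+1)$ is equivalent to $1<\alpha<1+4/(d-3)$. By Lemmas 3.1 and 3.2, a non-isolated variance has positive derivative on this interval and on $(0,1)$. Continuity covers the right endpoint, (1) covers the negative orders, and Lemma 2.3 joins the pieces. This proves (i).

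For $\alpha>1$, the condition $d>k$ is equivalent to $\alpha>1+4/(d-3)$. By (1), part (ii) therefore follows from the final assertion, which we now prove.

Put $m=k-1$, so that $t(m+3)>4$. Take $m$ unit vectors with pairwise inner products $1/2$, and add their normalized sum, indexed by $c$. Its squared inner product with each of the others is $(m+1)/(2m)$. For this Gram matrix, symmetry gives $x$ a common value $\bar x$ on the first $m$ indices, and
$$x_c+\frac{t(m+1)}2\,\bar x=1,\qquad \frac{t(m+1)}{2m}\,x_c+\Big(1+\frac{t(m-1)}4\Big)\bar x=1.$$
The determinant of this system is positive, since it represents $I+tE\succ0$ on an invariant subspace. By Cramer's rule, $x_c$ has the sign of $1-t(m+3)/4$, which is negative.

Mix the Gram matrix slightly with $I$, so that it becomes positive definite while $x_c$ stays negative. Then append $d-k$ coordinates, each with correlation γ to $c$ and correlation zero to all others. For small $\gamma>0$, the resulting $C$ is positive definite and $x_c<0$, by continuity. Each appended coordinate has $x_i=1-t\gamma^2x_c>1$. For the target (3), formula (5) gives $\ell_i<0$. $\square$

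### B.4 Proof of Theorem 3.4: Upper Bounds

Part (i) follows from Lemma 2.3 and monotonicity on $(0,1)$, with equality for diagonal targets. Part (iii) follows from (1).

Let $1<\alpha<\beta$. Unprimed quantities refer to α, and primed ones to β. With
$$\omega=\frac{\sqrt{\kappa'}-\sqrt\kappa}{\sqrt\alpha},\qquad\text{we have}\qquad c(\alpha,\beta)=t\Big(\frac{\omega}{\omega+\sqrt{\kappa'}}\Big)^2.$$
Let $r_i=v_i/v_i'$. It suffices to bound $\psi_1(\alpha)/\psi_1(\beta)=r_1t/t'$.

Put $K=Q-V^{-1}$ and $K'=Q-(V')^{-1}$. By (2), both are positive definite, and their inverses have diagonal entries $\kappa v_i$ and $\kappa'v_i'$. Let $\tau_1\ge\dots\ge\tau_d>0$ be the eigenvalues of
$$K^{-1/2}K'K^{-1/2}=I+K^{-1/2}ZK^{-1/2},\qquad Z=K'-K=\mathrm{diag}\big((1-r_i)/v_i\big).$$

We collect four relations. Computing $\operatorname{tr}(K^{-1}Z)$ and $\operatorname{tr}((K')^{-1}Z)$ gives
$$\sum_j(\tau_j-1)=\kappa\sum_i(1-r_i),\tag{12}$$
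$$\sum_j(1-1/\tau_j)+\kappa'\sum_i(1-1/r_i)=0.\tag{13}$$
The first diagonal entry of $K^{-1}\preceq\tau_1(K')^{-1}$ gives
$$\tau_1\ge\kappa r_1/\kappa'.\tag{14}$$
Lastly,
$$\sum_j(1-\tau_j)_+\le1+\kappa\sum_{i\ge2}(r_i-1)_+.\tag{15}$$
To see (15), keep only the positive entries of $-Z$. This bounds $-K^{-1/2}ZK^{-1/2}$ above by $N_1+N$, where $N_1$ comes from coordinate 1 and has rank at most one, and $N\succeq0$ has trace $\kappa\sum_{i\ge2}(r_i-1)_+$. The largest of the numbers $1-\tau_j$ is below one. By eigenvalue interlacing, the positive parts of the others sum to at most $\operatorname{tr}N$.

Define multipliers $\zeta,\nu$ by
$$\sqrt\zeta=\frac{\sqrt\kappa}{\omega+\sqrt{\kappa'}},\qquad\sqrt\nu=\sqrt\zeta\ \frac{1+\sqrt{\kappa\kappa'}}{\alpha}.$$
Both lie in $(0,1)$, because $\zeta<\kappa/\kappa'<1$. Add $\zeta$ times (13) and $1-\nu$ times (15) to (12). The terms of index 1 in (13) sum to at most β, so
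$$\tau_1+\kappa r_1-\alpha\le\zeta\beta+1+\sum_{j\ge2}f(\tau_j)+\sum_{i\ge2}g(r_i),\tag{16}$$
where
$$f(\tau)=1-\tau+\zeta(1-1/\tau)-(1-\nu)(1-\tau)_+,$$
$$g(r)=\kappa(1-r)+\zeta\kappa'(1-1/r)+(1-\nu)\kappa(r-1)_+.$$
For $\tau\ge1$ we have $f(\tau)\le0$. In the other cases, the inequality of arithmetic and geometric means gives
$$\begin{aligned}
f(\tau)&\le(\sqrt\nu-\sqrt\zeta)^2=t\,\zeta\omega^2 &&(\tau<1),\\
g(r)&\le(\sqrt{\zeta\kappa'}-\sqrt{\nu\kappa})^2=(1-t)\,\zeta\omega^2 &&(r>1),\\
g(r)&\le(\sqrt\kappa-\sqrt{\zeta\kappa'})^2=\zeta\omega^2 &&(r\le1).
\end{aligned}$$
By Sylvester's law of inertia, the number of $\tau_j<1$ equals the number of $r_i>1$. The two sums in (16) therefore total at most $d\zeta\omega^2=\alpha\,c(\alpha,\beta)\,d$.

By (14), $\tau_1+\kappa r_1\ge\alpha r_1t/t'$. Also $\zeta\beta<\alpha t/t'<\alpha$. Dividing (16) by α gives $r_1t/t'\le c(\alpha,\beta)d+3$. $\square$

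### B.5 Proof of Theorem 3.4: Lower Bound

**Parameters.** Keep the notation of B.4, and fix $0<\theta<\omega/(\omega+\sqrt{\kappa'})$. Define $u_*\in(t,t')$ by $u_*/(1-u_*)=\sqrt{\kappa\kappa'}$. Substitution gives
$$(u_*-t)\Big(\frac{\kappa'}{u_*}-\frac1{1-u_*}\Big)=\omega^2.\tag{17}$$
Since $\kappa'\theta^2<(1-\theta)^2\omega^2$, we can choose $a,b>0$ with
$$\frac{\theta}{u_*-t}<\frac ab<\frac{(1-\theta)^2\omega^2}{\kappa'\theta\,(u_*-t)},\qquad au_*+b(1-\theta)=1.\tag{18}$$
The first inequality and the normalization imply $at+b<1$.

**The Target.** Split the coordinates into a single coordinate 0, a set $L$ of size $m_L=2\lfloor\theta d/2\rfloor$, and a set $U$ of size $m_U=d-1-m_L$. Let $\tilde n_L$ be $n_L$ with the signs of half its entries reversed, and let $e_0$ be the basis vector of coordinate 0. With $I_U$ the coordinate projection onto $U$, set
$$\Sigma=P+w_1w_1^\top+w_2w_2^\top,$$
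$$P=I_U-n_Un_U^\top,\qquad w_1=\sqrt a\,n_U+\sqrt b\,n_L,\qquad w_2=\tilde n_L+e_0.$$

This Σ is singular, so we use the targets $\Sigma+\eta I$ and let $\eta\downarrow0$ with $d$ fixed. Since Σ has positive diagonal, Lemma 2.3 keeps each $v_i$ bounded and bounded away from zero. By (6), $(V-\Sigma-\eta I)^{-1}$ is then bounded as well. Along a subsequence, the fits at both orders converge to solutions of (6) for Σ. Their variance ratios are at most $R_d(\alpha,\beta)$, so we may work with these limits.

Permutations within $U$, or within either half of $L$, preserve Σ. So does exchanging the halves of $L$ while negating coordinate 0. Hence $V$ takes a single value $v_U$ on $U$ and a single value $v_L$ on $L$.

**Scalar Equations.** Put $u=1/v_U$ and $h=1/v_L$. Since $V\succ P$, we have $u<1$. Also $(V-P)^{-1}w_k=V^{-1}w_k$ and $w_1^\top V^{-1}w_2=0$. The Woodbury identity gives
$$(V-\Sigma)^{-1}=(V-P)^{-1}+\sum_{k=1}^2y_kV^{-1}w_kw_k^\top V^{-1},$$
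$$y_1^{-1}=1-au-bh>0,\qquad y_2^{-1}=1-h-1/v_0>0.$$
Equation (6) at coordinate 0 says that $y_2=\kappa v_0=\alpha\psi_0$. Together with (6) on $L$ and on $U$, this yields
$$\psi_0=\frac1{1-h},\qquad h\,(by_1+\alpha\psi_0)=\kappa m_L,\qquad \frac{(m_U-1)u}{1-u}+auy_1=\kappa m_U.\tag{19}$$
The same equations hold at order β, with primed quantities.

**Order α.** Let $d\to\infty$. The third equation in (19) gives $u\le t+o(1)$. Since $h<1$ and $at+b<1$, we obtain $y_1=O(1)$. The second equation then gives
$$\psi_0(\alpha)\ge t\,m_L-O(1)=t\theta d-O(1).$$

**Order β.** Suppose that $h'>1-\theta$. Because $au'+bh'<1$, the normalization in (18) gives $u'<u_*$. Equations (19) and (17) then imply
$$ay_1'>\frac{m_U\,\omega^2}{u_*-t},\qquad by_1'<\frac{\kappa'm_L}{1-\theta}.$$
Since $m_U/m_L\to(1-\theta)/\theta$, these contradict the upper bound on $a/b$ in (18) for large $d$. Thus $h'\le1-\theta$, and $\psi_0(\beta)\le1/\theta$.

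We conclude that $R_d(\alpha,\beta)\ge t\theta^2d-O(1)$. Letting θ increase to $\omega/(\omega+\sqrt{\kappa'})$ gives $\liminf_dR_d(\alpha,\beta)/d\ge c(\alpha,\beta)$. $\square$

### B.6 Proof of Theorem 3.5

**An Approximation Step.** As α ranges over $\mathcal J$, the parameter $t$ ranges over an interval $[t_0,t_1]\subset(0,1)$. We may assume that $\varepsilon<1-t_1$. For $\psi>t$, define
$$\Theta(\psi,t,P)=1-\frac1\psi-\frac{tP^2}{\psi-t}.$$
This is strictly increasing in ψ. It vanishes at $\psi=\varphi$ when $P$ equals the continuous function $P_*=\sqrt{(\varphi-1)(\varphi-t)/(t\varphi)}$.

The functions $t\mapsto t/(1-st)$, for $0<s<1$, span a dense subspace of $C[t_0,t_1]$. Indeed, if a finite signed measure annihilates all of them, expansion in powers of $s$ shows that it annihilates every $t^n$ with $n\ge1$. Since $t_0>0$, the measure is zero.

We can therefore choose $P(t)=\sum_{g=1}^kc_g\,t/(1-s_gt)$, with $s_g\in(0,1)$, so close to $P_*$ that for some $\delta>0$,
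$$\Theta(\varphi-\varepsilon,t,P(t))\le-\delta,\qquad\Theta(\varphi+\varepsilon,t,P(t))\ge\delta\qquad\text{throughout }\mathcal J.\tag{20}$$

**The Target.** Take groups of coordinates labelled $*,1,\dots,k$, each of size $m$, and a group 0 consisting of one coordinate. Define a symmetric matrix $S$, indexed by the groups, by
$$S_{**}=S_{00}=1,\quad S_{0*}=0,\quad S_{gg}=s_g,\quad S_{*g}=m^{-1/4},\quad S_{0g}=c_gm^{-1/4}\qquad(1\le g\le k),$$
with all other entries zero. Put $\sigma_*^2=1/m$ and $\sigma_1^2=\dots=\sigma_k^2=1$. With $I_g$ the coordinate projection onto group $g$, let
$$\Sigma=\sum_{g,g'}S_{gg'}\,n_gn_{g'}^\top+\sum_{g\ne0}\sigma_g^2\,(I_g-n_gn_g^\top).$$
For large $m$ we have $\Sigma\succ0$, and $\Sigma_{00}=1$.

By symmetry, $V$ takes a single value $v_g$ on group $g$. Let $H=\mathrm{diag}(v_g)-S\succ0$ and $G=H^{-1}$. Equation (6) becomes
$$v_0G_{00}=\alpha,\qquad v_gG_{gg}+\frac{(m-1)v_g}{v_g-\sigma_g^2}=\alpha m\quad(g\ne0).\tag{21}$$

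**The Limit.** All estimates below hold as $m\to\infty$, uniformly over $\mathcal J$. Let $T=\{0,1,\dots,k\}$. Write $H_{TT}=\Delta-N$, where Δ is its diagonal part and $\|N\|=O(m^{-1/4})$. Lemma 2.3 gives $v_g\ge(1-1/m)/t$ for $g\in T$. Hence the entries $\Delta_g$ are bounded away from zero, the ratios $v_g/\Delta_g$ are bounded, and $H_{TT}\succeq\Delta/2$.

Set $y=H_{TT}^{-1}S_{T*}=O(m^{-1/4})$. Block inversion gives
$$1/G_{**}=v_*-1-S_{*T}\,y,\qquad G_{TT}=H_{TT}^{-1}+G_{**}\,yy^\top.\tag{22}$$

Since $H\succ0$, we have $v_*>1$. Then (21) gives $\kappa m\le v_*G_{**}\le\kappa m+1$. The first identity in (22) now implies $v_*\to1$ and $G_{**}/m\to\kappa$.

For $1\le g\le k$, the second identity in (22) gives $v_gG_{gg}=O(m^{1/2})$. By (21), $v_g/(v_g-1)\to\alpha$, so $v_g\to1/t$. The rows of $H_{TT}\,y=S_{T*}$ then give
$$m^{1/4}y_g\to\frac{t}{1-s_gt},\qquad m^{1/2}\Delta_0y_0=m^{1/4}\sum_{g=1}^kc_gy_g\to P(t).$$

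Finally, $\Delta_0[H_{TT}^{-1}]_{00}=1+[NH_{TT}^{-1}]_{00}\to1$. Multiplying $G_{00}=\alpha/v_0$ by $\Delta_0=v_0-1$ and using (22), we find
$$1+\frac{\kappa P(t)^2}{v_0-1}+o(1)=\alpha-\frac{\alpha}{v_0}.$$
With $v_0=\psi_0/t$, this says that $\Theta(\psi_0,t,P(t))=o(1)$. By (20) and the monotonicity of Θ, we have $|\psi_0-\varphi|<\varepsilon$ throughout $\mathcal J$ for large $m$. $\square$

### B.7 Proof of Proposition 3.6

By Lemma 2.3, monotonicity on $(0,1)$ and the duality (1), it suffices to show that $\sum_i\ell_i>0$ for $\alpha>1$.

Let $A$ be as in B.2, and put $s=\sum_ix_i=\operatorname{tr}A$. Identity (9) holds for every $t\in(0,1)$. With Cauchy–Schwarz, it gives
$$s=t\operatorname{tr}A^2+(1-t)\|x\|^2\ge s^2/d.$$
Hence $s\le d$. If $s=d$, equality in Cauchy–Schwarz forces $x=\mathbf 1$, so $E=0$ and Σ is diagonal. Otherwise, (5) gives $\sum_i\ell_i=(d-s)/(\alpha\kappa)>0$. $\square$
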